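# The Price of Misspecification with Sparse Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandit algorithms that model the loss as linear in a $d$-dimensional action amplify the error of the model. At misspecification level $\varepsilon$, Foster, Gentile, Mohri and Zimmert obtain regret $\tilde O(\sqrt{dT\log|\mathcal F|}+\varepsilon\sqrt d\,T)$. The instances known to force the factor $\sqrt d$ consist of dense, nearly orthogonal actions. Does the factor shrink when every action has only $s$ nonzero coordinates?

We show that constant sparsity already forces almost all of it. For fixed $s\ge3$, regret $C\sqrt{dT\log|\mathcal F|}+\Lambda\varepsilon T$ requires $\Lambda\ge d^{\alpha-o(1)}$, where $\alpha=\log(s-1)/(2\log(257Cs))$. This exponent is positive at $s=3$ and tends to the optimal value $1/2$ as $s$ grows. For $s=2$, in contrast, the price falls to $O(\log d)$ at a logarithmic cost in the first term.

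Both results rest on a robust notion of dimension, which determines the minimax regret for general families of actions up to a factor $O(\sqrt{\log T})$.

## 1 Introduction

In a contextual bandit with many actions, the learner must infer the losses of actions it has never played. A linear model makes this possible, but extrapolation also magnifies whatever error the model has. Foster et al. (2020), building on Foster and Rakhlin (2020), showed that an error of size $\varepsilon$ costs $O(\varepsilon\sqrt d\,T)$ additional regret. Their bound holds for arbitrary action sets in $\mathbb R^d$ and does not require knowing $\varepsilon$. They closed by asking about structured action sets, and named sparse ones in particular.

Sparse actions are common: a pairwise comparison involves two items, and a slate involves a handful. They also look like a case where the bound should improve. The usual lower bound hides one good action among many that are almost orthogonal to it, and the amplification it proves is the reciprocal of their correlation. Two slates of $s$ items that share an item have correlation at least $1/s$. So this argument cannot give more than $s$, which suggests a price that does not depend on $d$.

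**Our results.** We show that the price does depend on $d$, for any algorithm that retains the well-specified rate.

- If the leading term is kept within a constant factor, the price is $d^{\Omega(1)}$ for slates of three items. It is at least $d^{1/2-\delta}$ for slates of $O_\delta(1)$ items. The exponent $1/2$ of Foster et al. is therefore optimal over action sets of bounded sparsity.
- If the leading term may lose logarithmic factors, the price is $O(\log d)$ for $s=2$. It is still $d^{\Omega(1/\log\log d)}$ for $s=3$, and at least $d^{1/2-\delta}$ for polylogarithmic $s$.
- The lower bounds extend to non-contextual linear bandits in which either the actions or the unknown parameter are sparse.

The lower bounds apply to all algorithms, including those that know $\varepsilon$ and have unlimited computation. Technically, we replace orthogonality by cancellation. The signal that the good action leaks to overlapping actions is cancelled on their other coordinates. This creates a smaller leak one step further away, which is cancelled in turn.

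### 1.1 Related Work

The lower bound through nearly orthogonal actions is due to Du et al. (2020) and Lattimore et al. (2020). The latter also describe the noiseless query complexity of estimating all rewards in terms of the feature matrix. Our robust dimension plays a similar role for regret with contexts, and is related to the star number (Hanneke and Yang, 2015) and the eluder dimension (Russo and Van Roy, 2013). Krishnamurthy et al. (2021) prove a lower bound for a restricted family of regression-based algorithms. Liu et al. (2024) refine the way errors are measured, and Maran and Szepesvári (2026) study kernel models.

The closest work is that of Dong and Yang (2023) on $s$-sparse parameters. They find an $O(\varepsilon\sqrt s)$-optimal action with about $s\log s\binom ds$ queries. Their lower bound uses nearly orthogonal sparse vectors. For $s\ll\sqrt d$ it says nothing about amplification beyond $O(s)$, whereas ours is polynomial in $d$ at constant $s$.

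Several ingredients are borrowed. Vectors that decay geometrically along a tree in a sparse random matrix appear in Guruswami et al. (2022). Our construction continues past the radius at which neighborhoods are trees, using the classical recurrence for non-backtracking walks (see Alon et al., 2007). The case $s=2$ adapts the link between spanners and girth (Althöfer et al., 1993), and averages disjoint representations as in Koutis (2014). Our algorithm combines Exp4 (Auer et al., 2002) with the leave-one-out argument of Gärtner and Welzl (2001). For bandits with expert advice, tight lower bounds in the number of experts are due to Ito (2024) and Chase et al. (2025). We prove the variant that we need.

## 2 Problem Setting

We use the protocol of Foster et al. (2020). An oblivious adversary fixes contexts $x_1,\dots,x_T$ and compact action sets $\mathcal A_1,\dots,\mathcal A_T$ in the Euclidean unit ball of $\mathbb R^d$. In round $t$ the learner sees $(x_t,\mathcal A_t)$, plays $a_t\in\mathcal A_t$, and observes a loss $\ell_t\in[-1,1]$ with mean $\mu(a_t,x_t)$. Its regret is
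$$
\mathsf{Reg}(T)=\mathbb E\Big[\sum_{t=1}^T\mu(a_t,x_t)-\inf_{a\in\mathcal A_t}\mu(a,x_t)\Big].
$$
We express structure by requiring $\mathcal A_t\subseteq\mathcal U$ for a known set $\mathcal U\ne\{0\}$. The main example is $\mathcal U_s$, the set of vectors in the unit ball with at most $s$ nonzero coordinates.

### 2.1 Misspecification

The learner is given a class $\mathcal F$ of maps from contexts to $\mathbb R^d$, where $f$ predicts the loss $\langle a,f(x)\rangle$. The average misspecification is
$$
\varepsilon_T=\inf_{f\in\mathcal F}\Big(\frac1T\sum_{t=1}^T\sup_{a\in\mathcal A_t}\big(\langle a,f(x_t)\rangle-\mu(a,x_t)\big)^2\Big)^{1/2}.
$$
In our hard instances, a single $f$ has error at most $\varepsilon$ on every available action in every round. In particular, $\varepsilon_T\le\varepsilon$.

### 2.2 Regression Oracles and the Benchmark Guarantee

Let $\mathcal F$ be finite with values in the unit ball. Exponential weights is then an online square loss regression oracle with regret $O(\log|\mathcal F|)$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). So lower bounds in terms of $\log|\mathcal F|$ also constrain guarantees stated in terms of an oracle's regret.

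**Definition 1.** An algorithm is *$(C,\Lambda)$-robust on $\mathcal U$ at horizon $T$* if, given any such class $\mathcal F$ and any $\varepsilon>0$, it ensures
$$
\mathsf{Reg}(T)\le C\sqrt{dT\log|\mathcal F|}+\Lambda\varepsilon T
$$
whenever $\mathcal A_t\subseteq\mathcal U$ for all $t$ and $\varepsilon_T\le\varepsilon$.

Theorem 2 of Foster et al. gives $C=O(1)$ and $\Lambda=O(\sqrt d)$ on the whole ball. Their Theorem 1 gives $C=O(\sqrt{\log T})$ and $\Lambda=O(\sqrt d)$ without using $\varepsilon$.

**Additional notation.** Logarithms are natural unless marked. We write $\kappa=\lceil\sqrt{\log_2d}\,\rceil$, so that $2^\kappa=d^{o(1)}$. The symbol $d_0$ denotes a sufficiently large absolute constant.

## 3 The Price of Misspecification: A Lower Bound for Sparse Actions

Our main theorem holds for all choices of $s$ and $C$, which may grow with $d$. Define
$$
\alpha=\frac{\log(s-1)}{2\log(257\,Cs)},\qquad \lambda_\star=\frac{d^{\alpha}}{s^2\,8^{\kappa}}.\tag{1}
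$$

**Theorem 1.** *Let $d\ge d_0$, $s\ge3$, $C\ge1$ and $T\ge d^5$, and suppose that $\lambda_\star>1$. Every algorithm that is $(C,\Lambda)$-robust on $\mathcal U_s$ at horizon $T$ has*
$$\Lambda\ge\lambda_\star/8 .$$
*The hard instances use one fixed action set, made of normalized indicator vectors of $s$-element sets.*

Since $s-1\ge s/2$, we have $\alpha\ge\frac12-\frac{\log(514C)}{2\log s}$. This gives the following consequence.

**Corollary 1.** *Fix $\delta\in(0,1/2)$, and let $(514C)^{1/(2\delta)}\le s\le d^{o(1)}$. Then $(C,\Lambda)$-robustness on $\mathcal U_s$ at any horizon $T\ge d^5$ requires $\Lambda\ge d^{1/2-\delta-o(1)}$.*

Constant sparsity thus suffices for constant $C$. If $C$ is polylogarithmic in $dT$, we take $T=d^5$, and polylogarithmic sparsity suffices. Even a factor $C=d^{o(1)}$ leaves $\Lambda\ge d^{1/2-o(1)}$ for some $s=d^{o(1)}$.

We first identify the geometric quantity that governs the price for a general set $\mathcal U$, with matching lower and upper bounds. We then estimate this quantity for $s=2$ and for $s\ge3$, and deduce Theorem 1. The section ends with an extension to linear bandits. Proofs omitted here are in Appendix A.

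### 3.1 General Action Sets: A Robust Notion of Dimension

If $a=\sum_kc_kb_k$, the loss of $a$ can be estimated from one observation of each $b_k$. The bias of this estimate is controlled by $\|c\|_1$ and its variance by $\|c\|_2$.

**Definition 2.** Let $\lambda\ge1$. Vectors $b_1,\dots,b_m$ *$\lambda$-span* $a$ if $a=\sum_kc_kb_k$ for some $c$ with $\|c\|_1\le\lambda$ and $\|c\|_2\le1$. A finite set is *$\lambda$-independent* if none of its elements is $\lambda$-spanned by the others. The *robust dimension* $\dim_\lambda(\mathcal U)$ is the supremum of the sizes of $\lambda$-independent subsets of $\mathcal U$.

Subsets of $\lambda$-independent sets are $\lambda$-independent, and so are linearly independent sets. At the scale $\lambda\approx\sqrt d$, the robust dimension is comparable to the ambient one:
$$\dim_{\sqrt{2d}}(\mathcal U)<2d.\tag{2}$$
To see this, take any $2d$ vectors and let $P$ be the orthogonal projection onto their space of linear relations. Its trace is at least $d$, so $P_{kk}\ge1/2$ for some $k$. The relation $Pe_k/P_{kk}$ has $k$th entry $1$. Its other entries have $\ell_2$ norm at most $1$, and hence $\ell_1$ norm at most $\sqrt{2d}$.

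For lower bounds we use a dual description. A *$\lambda$-certificate* for distinct actions $a_1,\dots,a_M$ consists of vectors $\theta_1,\dots,\theta_M$ and a matrix $G$ such that, for all $i$ and $j$,
$$
G_{ii}=1,\qquad\sum_{k\ne i}G_{ik}^2\le1,\qquad|\langle a_j,\theta_i\rangle-G_{ij}|\le1/\lambda .
$$

**Lemma 1.** *Every $\lambda$-independent set has a $\lambda$-certificate.*

A certificate allows a misspecified environment to behave like one with $M$ unrelated actions.

**Theorem 2.** *Suppose that $a_1,\dots,a_M$ have a $\lambda$-certificate $(\theta,G)$. Let $M\ge96$, $N\ge M^4$, $T\ge M\log N$ and $\varepsilon>0$, and set*
$$\Delta=\min\Big\{\lambda\varepsilon,\ \tfrac1{16}\sqrt{M\log N/T}\Big\}.$$
*There is a class $\mathcal F$ of at most $N$ functions, with values in $\{-\Delta\theta_i\}_{i\le M}$, for which the following holds. Every algorithm has $\mathsf{Reg}(T)\ge\Delta T/4$ on some instance with $\varepsilon_T\le\varepsilon$ whose action set is a fixed subset of $\{a_j\}_{j\le M}$.*

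### 3.2 A Matching Upper Bound: Exponential Weights with Sampled Representations

Let $p$ be a finitely supported distribution on $\mathcal U$, and let $a$ be in its support. Let $m_p(a)$ be the least $m\ge1$ such that $m$ independent draws $b_1,\dots,b_m\sim p$ $\lambda$-span $a$ with probability at least $1/2$. Call this spanning event $\mathcal E$, fix a valid coefficient vector $c$ for each outcome in it, and define
$$
w_{p,a}(b)=\mathbb E\Big[\sum_kc_k\mathbb 1\{b_k=b\}\ \Big|\ \mathcal E\Big].
$$
Let $\pi_f(t)$ be a minimizer of $\langle a,f(x_t)\rangle$ over $\mathcal A_t$.

> **Algorithm 1.** Input: $\mathcal F$, $\lambda$, and an integer cutoff $\bar m\ge1$. Set $\eta=1/(2\bar m)$. For $t=1,\dots,T$:
>
> 1. Let $q_t(f)\propto\exp\big(-\eta\sum_{t'<t}\hat\ell_{t'}(\pi_f(t'))\big)$, and let $p_t$ be the law of $\pi_f(t)$ for $f\sim q_t$.
> 2. Play $a_t\sim p_t$ and observe $\ell_t$.
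> 3. For $a$ in the support of $p_t$, set $\hat\ell_t(a)=\ell_t\,w_{p_t,a}(a_t)/p_t(a_t)$ if $m_{p_t}(a)\le\bar m$, and $\hat\ell_t(a)=-1$ otherwise.

**Theorem 3.** *Let $\lambda\ge1$, $T\ge2$ and $2\le|\mathcal F|<\infty$. With a cutoff that does not depend on $\varepsilon_T$, Algorithm 1 satisfies*
$$
\mathsf{Reg}(T)=O\Big(\sqrt{\dim_\lambda(\mathcal U)\,T\log|\mathcal F|\log T}+\lambda\varepsilon_TT\Big).
$$

By (2), the choice $\lambda=\sqrt{2d}$ recovers the adaptive bound of Foster et al. for finite classes, though without their computational efficiency. Together with Theorem 2, it determines how far that bound can be improved on a given $\mathcal U$.

Let $\mathfrak R$ be the minimax regret on $\mathcal U$ at a known level $\varepsilon$, for the worst class of at most $N$ functions. Here we place no restriction on the norms of these functions.

**Corollary 2.** *Suppose that $\mathcal U$ spans at least $96$ dimensions, $T^4\le N\le e^{T/96}$ with $T\ge2$, and $0<\varepsilon\le1$. Let*
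$$
\Psi=\min\Big\{T,\ \inf_{\lambda\ge1}\Big(\sqrt{\dim_\lambda(\mathcal U)\,T\log N}+\lambda\varepsilon T\Big)\Big\}.
$$
*Then $\Psi/128\le\mathfrak R\le O(\Psi\sqrt{\log T})$.*

### 3.3 Two Nonzero Coordinates: Short Cycles

A set of $2$-sparse vectors forms a multigraph on the coordinates. A dense multigraph contains a small subgraph with more edges than vertices, and hence a short linear dependence.

**Proposition 1.** *For all integers $d\ge2$ and $k\ge1$,*
$$\tfrac16\,d^{1+1/(5k)}\le\dim_{4k}(\mathcal U_2)\le48k\,d^{1+1/k}.$$

Taking $k=\lceil\log d\rceil$ in Theorem 3 gives, on $\mathcal U_2$ and without knowledge of $\varepsilon_T$,
$$
\mathsf{Reg}(T)=O\Big(\sqrt{dT\log|\mathcal F|\,\log T\,\log d}+\varepsilon_TT\log d\Big).
$$
For pairwise comparisons, then, the factor $\sqrt d$ can be reduced exponentially. By Corollary 2, the trade-off between a price $k$ and a factor $d^{\Theta(1/k)}$ in the leading term is tight up to logarithms.

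### 3.4 Three or More Nonzero Coordinates: Cancellation Along Walks

When $s\ge3$, a signal that enters an action through one coordinate can be cancelled by spreading its negative over the other $s-1$. Each step shrinks the signal by a factor $s-1$, and a sparse random family leaves room for about $\log d$ steps.

**Proposition 2.** *Let $d\ge d_0$, $s\ge3$ and $L\ge1$ be integers, and suppose that*
$$
\lambda:=\frac{d^{\log(s-1)/\log(4Ls^2)}}{s^2\,8^\kappa}>1 .
$$
*Then $M:=Ld\le d^2$, and there are $u_1,\dots,u_M\in\{0,1\}^d$, each with exactly $s$ ones, and $v_1,\dots,v_M\in\mathbb R^d$ such that*
$$
\langle u_i,v_i\rangle=1,\qquad|\langle u_j,v_i\rangle|\le1/\lambda\quad(j\ne i),\qquad\sqrt s\,\|v_i\|_2\le d .
$$

**The random graph.** Put $n=\lfloor d/s\rfloor$, $D=4Ls$ and $B=sD$. Let $r$ be the largest integer with
$$B^r\le n\,2^{-4\kappa}.\tag{3}$$
Write $\gamma=\log(s-1)/\log B$, so that $\gamma<1/2$. The assumption $\lambda>1$ gives $s\le d$, and thus $n\ge d/(2s)$. By maximality of $r$,
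$$
(s-1)^r=\frac{B^{\gamma(r+1)}}{s-1}\ge\frac{d^\gamma\,2^{-2\kappa}}{s\sqrt{2s}}\ge2^\kappa\lambda.\tag{4}
$$
In particular, $r\ge1$ and $B\le n$.

Split $sn$ of the coordinates into $s$ blocks of size $n$. Create $Dn$ *rows*, each of which independently picks one uniformly random coordinate from every block. Let $u_j$ be the indicator vector of the coordinates picked by row $j$. Let $\Gamma$ be the bipartite graph that joins each row to its coordinates. It has at least $2Ld$ rows, and at most $(D+s)n\le Bn\le d^2$ vertices.

A walk is *non-backtracking* if it never immediately reverses a step. A *path* is a walk with no repeated vertex. Call a row $i$ *good* if:

- (a) every non-backtracking walk from $i$ of length at most $2r$ is a path;
- (b) every other vertex is joined to $i$ by at most $2^\kappa$ paths of length at most $2r$.

**Lemma 2.** *Each row is good with probability at least $1/2$.*

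The ball of radius $2r$ around a good row need not be a tree. Requiring a tree would halve the available radius and limit the exponent to $1/4$.

**Proof of Proposition 2.** By Lemma 2, some outcome of $\Gamma$ has at least $Ld$ good rows. Fix this outcome and a good row $i$. Let $W_m(y)$ count the non-backtracking walks of length $m$ from $i$ to the vertex $y$. With $\beta=-1/(s-1)$, define for each coordinate $y$
$$
v_i(y)=\frac1s\sum_{l=0}^{r-1}\beta^l\,W_{2l+1}(y).
$$

Fix a row $j$, and extend a non-backtracking walk that ends at a neighbor of $j$ by the step to $j$. The extension either remains non-backtracking or reverses the previous step. Since $j$ has degree $s$,
$$
\sum_{y\sim j}W_1(y)=W_2(j)+s\,\mathbb 1\{j=i\},\qquad
\sum_{y\sim j}W_{2l+1}(y)=W_{2l+2}(j)+(s-1)W_{2l}(j)\quad(l\ge1).
$$
Because $(s-1)\beta^l=-\beta^{l-1}$, the sum over $l$ telescopes:
$$
\langle u_j,v_i\rangle=\mathbb 1\{j=i\}+\frac{\beta^{r-1}}s\,W_{2r}(j).\tag{5}
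$$

By (a), $W_{2r}(i)=0$, so $\langle u_i,v_i\rangle=1$. By (a) and (b), $\sum_{m\le2r}W_m(y)\le2^\kappa$ for every vertex $y\ne i$. For $j\neq i$, equations (4) and (5) then give
$$|\langle u_j,v_i\rangle|\le2^\kappa(s-1)^{-r}\le1/\lambda.$$
The same bound on walks gives $\|v_i\|_\infty\le2^\kappa/s$, so $\sqrt s\|v_i\|_2\le2^\kappa\sqrt d\le d$. Keeping $Ld$ good rows finishes the proof. ∎

### 3.5 Putting the Pieces Together

**Proof of Theorem 1.** Apply Proposition 2 with $L=\lceil(128C)^2\rceil$. Since $4L\le(257C)^2$, the resulting $\lambda$ is at least $\lambda_\star>1$. The actions $a_j=u_j/\sqrt s$ are distinct and lie in $\mathcal U_s$. The vectors $\theta_i=\sqrt s\,v_i$ and the identity matrix form a $\lambda$-certificate for them.

Apply Theorem 2 with $M=Ld$, $N=d^8$ and
$$\varepsilon=\Delta/\lambda,\qquad\text{where }\Delta=\tfrac1{16}\sqrt{M\log N/T}.$$
Its hypotheses hold because $M\le d^2$ and $T\ge d^5$. These bounds also give $\Delta\le1/d$, so the class takes values in the unit ball. Robustness now implies
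$$
\frac{\Delta T}4\le C\sqrt{dT\log N}+\Lambda\varepsilon T=\Big(\frac{16C}{\sqrt L}+\frac\Lambda\lambda\Big)\Delta T\le\Big(\frac18+\frac\Lambda\lambda\Big)\Delta T .
$$
Hence $\Lambda\ge\lambda/8\ge\lambda_\star/8$. ∎

### 3.6 Extension: Linear Bandits with Sparse Actions or Sparse Parameters

Contexts served only to obtain the factor $\sqrt{\log|\mathcal F|}$ in the lower bound. Moreover, the roles of $u_i$ and $v_i$ can be exchanged.

**Theorem 4.** *Let $d,s,C,T$ be as in Theorem 1. Consider non-contextual linear bandits with at most $d^2$ actions, where the actions and the parameter lie in the unit ball and the misspecification is at most a known $\varepsilon$. Restrict either the actions or the parameter to be $s$-sparse. In both cases, a guarantee $\mathsf{Reg}(T)\le C\sqrt{dT}+\Lambda\varepsilon T$ for all $\varepsilon$ requires $\Lambda\ge\lambda_\star/4$.*

For example, take $T=d^5$ and $(\log d)^{\omega(1)}\le s\le d^{o(1)}$. With $K$ actions, the leading term $\tilde O(\sqrt{dT\log K})$ of Lattimore et al. (2020) forces $\Lambda\ge d^{1/2-o(1)}$. The leading term $\tilde O(\sqrt{sdT})$ for sparse parameters (Abbasi-Yadkori et al., 2012) forces $\Lambda\ge d^{1/3-o(1)}$.

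## 4 Discussion

At the well-specified rate, bounded sparsity does not improve the exponent in the $\varepsilon\sqrt d\,T$ term, although sparsity two reduces the price to a logarithm. Our lower bounds describe a trade-off. The hard instances have $O(C^2d)$ actions, so an algorithm that accepts a sufficiently larger leading term avoids amplification on them. Several questions are left unanswered here.

- For fixed $s\ge3$, is the true exponent of order $1/\log C$ as $C$ grows? We match our lower bound only in the limit where $\alpha$ approaches $1/2$.
- Is the exponent $1/3$ tight at the leading term $\sqrt{sdT}$?
- Algorithm 1 enumerates $\mathcal F$. For which classes can its guarantee on $\mathcal U_2$ be attained efficiently?

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.
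- N. Alon, I. Benjamini, E. Lubetzky and S. Sodin. Non-backtracking random walks mix faster. *Communications in Contemporary Mathematics*, 2007.
- I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 1993.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Z. Chase, S. Ito and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. Preprint, 2025.
- J. Dong and L. F. Yang. Does sparsity help in learning misspecified linear bandits? arXiv:2303.16998, 2023.
- S. Du, S. Kakade, R. Wang and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
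- P. Erdős. Graph theory and probability. *Canadian Journal of Mathematics*, 1959.
- D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020. arXiv:2107.05745.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.
- V. Guruswami, P. Manohar and J. Mosheiff. $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. *CCC*, 2022.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. *NeurIPS*, 2024.
- I. Koutis. Simple parallel and distributed algorithms for spectral graph sparsification. *SPAA*, 2014.
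- S. K. Krishnamurthy, V. Hadad and S. Athey. Adapting to misspecification in contextual bandits with offline regression oracles. *ICML*, 2021.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- H. Liu, A. Tajdini, A. Wagenmaker and C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. *NeurIPS*, 2024.
- D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

## A Proofs from Section 3

### A.1 Proofs from Section 3.1

**Proof of Lemma 1.** Fix $i$. The vectors that are $\lambda$-spanned by $\{a_j\}_{j\ne i}$ form a compact, convex, symmetric set that does not contain $a_i$. By separation, there is $\theta_i$ with $\langle a_i,\theta_i\rangle=1$ such that $g=(\langle a_j,\theta_i\rangle)_{j\ne i}$ satisfies
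$$
1>\max\{\langle c,g\rangle:\|c\|_1\le\lambda,\ \|c\|_2\le1\}=\min_{g'}\big\{\lambda\|g-g'\|_\infty+\|g'\|_2\big\}.
$$
The equality is the formula for the dual of a maximum of two norms. Take the minimizer $g'$ as the off-diagonal part of row $i$ of $G$. ∎

**Proof of Theorem 2.** The entries of $G$ lie in $[-1,1]$, and their squares sum to at most $2M$. So there is a set $J$ of $K=\lceil M/2\rceil$ indices with $\sum_iG_{ij}^2\le4$ for every $j\in J$. We use the action set $\{a_j\}_{j\in J}$ and the contexts $x_t=t$.

For $h\in J^T$, define
$$
f_h(t)=-\Delta\theta_{h(t)},\qquad\mu_h(a_j,t)=-\Delta G_{h(t),j},
$$
and let the losses take values in $\{-1,1\}$. This is possible because $\Delta\le1/16$. The error of $f_h$ on $\mu_h$ is at most $\Delta/\lambda\le\varepsilon$.

*Choosing the class.* For a sequence of plays $\mathbf j\in J^T$, let
$$Z(h,\mathbf j)=\sum_tG_{h(t),j_t}^2,\qquad z=4T/K\ge4\log N.$$
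For fixed $\mathbf j$ and uniform $h$, the quantity $Z$ is a sum of independent $[0,1]$ variables, and its mean is at most $z$. Hence $\mathbb Ee^Z\le e^{(e-1)z}$ and $\Pr(Z\ge3z)\le e^{-z}$.

Draw $h_1,\dots,h_N$ independently and uniformly. The probability that some $\mathbf j$ has $Z(h_k,\mathbf j)\ge3z$ for at least $K^2$ indices $k$ is at most
$$K^T(Ne^{-z})^{K^2}\le K^Te^{-2TK}<1 .$$
Fix a list for which this does not happen, and let $\mathcal F=\{f_{h_k}\}_{k\le N}$.

*Bounding the information.* Let $h$ be a uniformly chosen entry of the list. Let $\mathbb P$ be the joint law of $h$ and the interaction with $\mu_h$. Let $\mathbb Q$ be the corresponding law when all losses are independent uniform signs.

Let $E$ be the event that the learner's plays satisfy $Z(h,\mathbf j)\ge3z$. Under $\mathbb Q$ the plays are independent of $h$, so $\mathbb Q(E)\le K^2/N\le N^{-1/2}$.

Stop the interaction when the partial sum defining $Z$ first reaches $3z$, or at time $T$. Then $E$ is determined by $h$ and the stopped history. A sign with mean $x$ has relative entropy at most $x^2$ with respect to a uniform sign. By the chain rule, the relative entropy of the stopped $\mathbb P$ with respect to the stopped $\mathbb Q$ satisfies
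$$\mathrm{KL}\le\Delta^2(3z+1)\le4z\Delta^2\le\tfrac18\log N .$$
Data processing gives $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}+\log2$. Since $N\ge2^8$, it follows that $\mathbb P(E)\le1/2$.

*Bounding the regret.* The regret in round $t$ is $\Delta(1-G_{h(t),j_t})\ge0$. Outside $E$, Cauchy–Schwarz and $K\ge48$ give
$$\sum_tG_{h(t),j_t}\le\sqrt{3zT}=T\sqrt{12/K}\le T/2.$$
So the expected regret, averaged over $h$, is at least $\Delta T/4$. ∎

### A.2 Proofs from Section 3.2

Write $\mathfrak d=\dim_\lambda(\mathcal U)\ge1$.

**Lemma 3.** *For every finitely supported $p$ on $\mathcal U$ and every integer $m\ge0$,*
$$\Pr_{a\sim p}\big(m_p(a)>m\big)\le\frac{2\mathfrak d}{m+1}.$$
*Moreover, for $a$ in the support of $p$, the weights $w=w_{p,a}$ satisfy*
$$
\sum_bw(b)\,b=a,\qquad\|w\|_1\le\lambda,\qquad\max_b\frac{|w(b)|}{p(b)}\le2m_p(a),\qquad\sum_b\frac{w(b)^2}{p(b)}\le2m_p(a).
$$

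**Proof.** The first claim is trivial for $m=0$. For $m\ge1$, take $m+1$ independent draws from $p$. Those that are not $\lambda$-spanned by the rest are distinct and form a $\lambda$-independent set. By symmetry, the last draw is among them with probability at most $\mathfrak d/(m+1)$. Conditionally on the last draw being an $a$ with $m_p(a)>m$, this probability exceeds $1/2$. The first claim follows.

The first two properties of $w$ follow by averaging. For the third, use $|c_k|\le1$ and $\Pr(\mathcal E)\ge1/2$ to get $|w(b)|\le2m_p(a)p(b)$. For the fourth, let $\phi=w/p$ and $\chi=\sum_bw(b)^2/p(b)=\mathbb E_p\phi^2$. Since $\|c\|_2\le1$,
$$
\chi=\mathbb E\Big[\sum_kc_k\phi(b_k)\,\Big|\,\mathcal E\Big]\le\Big(\mathbb E\Big[\sum_k\phi(b_k)^2\,\Big|\,\mathcal E\Big]\Big)^{1/2}\le\sqrt{2m_p(a)\chi}.\qquad∎
$$

**Proof of Theorem 3.** Let $N=|\mathcal F|$. We may assume $\mathfrak d\log N\le T$, since regret never exceeds $2T$. Let $f^\star$ attain $\varepsilon_T$, and let $\xi_t$ be the supremum of its absolute error on $\mathcal A_t$. Then $\sum_t\xi_t\le\varepsilon_TT$.

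By Lemma 3, $\eta|\hat\ell_t|\le1$. The usual exponential weights argument, based on $e^{-x}\le1-x+x^2$ for $x\ge-1$, gives
$$
\sum_t\Big(\mathbb E_{a\sim p_t}\hat\ell_t(a)-\hat\ell_t(\pi_{f^\star}(t))\Big)\le\frac{\log N}\eta+\eta\sum_t\mathbb E_{a\sim p_t}\hat\ell_t(a)^2 .
$$

Condition on the history before round $t$. By Lemma 3, the expectation of $\mathbb E_{a\sim p_t}\hat\ell_t(a)^2$ is at most
$$2\,\mathbb E_{a\sim p_t}\min\{m_{p_t}(a),\bar m\}\le4\mathfrak d(1+\log\bar m).$$
If $m_{p_t}(a)\le\bar m$, then $\hat\ell_t(a)$ has mean $\sum_bw_{p_t,a}(b)\mu(b,x_t)$, which is within $(\lambda+1)\xi_t$ of $\mu(a,x_t)$. The remaining actions have $p_t$-mass at most $2\mathfrak d/\bar m$, and for them $\mu(a,x_t)-2\le\hat\ell_t(a)\le\mu(a,x_t)$. Finally, $\pi_{f^\star}(t)$ is within $2\xi_t$ of optimal. Altogether,
$$
\mathsf{Reg}(T)\le2\bar m\log N+\frac{\mathfrak dT(6+2\log\bar m)}{\bar m}+(2\lambda+4)\sum_t\xi_t .
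$$
Take $\bar m=\lceil\sqrt{\mathfrak dT\log T/\log N}\,\rceil$, for which $\log\bar m=O(\log T)$. ∎

**Proof of Corollary 2.** The upper bound follows from Theorem 3 and $\mathsf{Reg}(T)\le2T$. For the lower bound, put $\lambda=\Psi/(2\varepsilon T)$.

Suppose first that $\lambda<1$. Take $\mathcal F=\{0\}$, a new context in every round, and two actions with means $\pm\varepsilon$ in an independent random order each round. Every algorithm has expected regret $\varepsilon T>\Psi/2$.

Suppose now that $\lambda\ge1$. The definition of $\Psi$ gives $\sqrt{\dim_\lambda(\mathcal U)T\log N}\ge\Psi/2$. Let $M=\min\{\dim_\lambda(\mathcal U),\lfloor T/\log N\rfloor\}$. Then $96\le M\le T$ and $\sqrt{MT\log N}\ge\Psi/2$. Lemma 1 and Theorem 2 give regret at least $\Psi/128$. ∎

### A.3 Proofs from Section 3.3

**Proof of Proposition 1.** *Upper bound.* Put $b=\lfloor d^{1/k}\rfloor$, $m=(b+2)d$ and $g=4k$. We claim that any $m+1$ vectors in $\mathcal U_2$ include at most $g$ that are linearly dependent.

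View each vector as an edge on its support. A vector with fewer than two nonzero coordinates is a loop at a vertex containing its support. Repeatedly delete vertices that meet at most $b+2$ edges. This removes at most $m$ edges, so a nonempty multigraph remains, in which every vertex meets at least $b+3$ edges. Grow a breadth-first tree in it.

Suppose at most one non-tree edge meets the vertices of depth less than $k$. Then each of these vertices has at least $b+1$ children, which is impossible because $(b+1)^k>d$. So there are two such edges. Together with the tree paths from their endpoints to the root, they form a subgraph with at most $4k$ edges and with more edges than vertices. This proves the claim.

Say that a set *covers* $a$ if $a$ is a combination of at most $g$ of its elements with coefficients in $[-1,1]$. In a dependence among at most $g$ vectors, the one whose coefficient is largest in absolute value is covered by the others. So in any finite subset of $\mathcal U_2$, at most $m$ elements are not covered by the rest.

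Now take $4gm+1$ vectors and split them at random into one vector $a$ and $2g$ groups of size $2m$. Each group covers $a$ with probability at least $1-m/(2m+1)>1/2$. For some split, then, at least $g$ groups cover $a$. The average of $g$ of these disjoint representations has $\ell_1$ norm at most $g$ and $\ell_2$ norm at most $1$. Hence $\dim_g(\mathcal U_2)\le4gm\le48kd^{1+1/k}$.

*Lower bound.* Put $g=4k+1\le5k$. If $d^{1/g}<4$, the standard basis is large enough. Otherwise we use the deletion argument of Erdős (1959).

A random graph on $d$ vertices with edge probability $d^{1/g-1}$ has at least $d^{1+1/g}/4$ edges in expectation. Its expected number of cycles of length at most $g$ is at most
$$\sum_{l=3}^g\frac{d^{l/g}}{2l}\le\frac d3\le\frac{d^{1+1/g}}{12}.$$
So some graph with at least $d^{1+1/g}/6$ edges has no such cycle.

Assign to each edge $\{y,y'\}$ the action $(e_y-e_{y'})/\sqrt2$. Fix one edge, and let $\theta$ be the graph distance from one of its endpoints after the edge is removed, truncated at $g$. Then $\theta$ changes by $g$ across this edge and by at most $1$ across every other edge. Any representation of this edge's action by the others therefore has $\ell_1$ norm at least $g>4k$. ∎

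### A.4 Proofs from Section 3.4

**Proof of Lemma 2.** A fixed set of $m$ distinct edges is present in $\Gamma$ with probability at most $n^{-m}$. We count subgraphs by building them in pieces.

Suppose a piece adds $x\le r$ new rows, $y\le r$ new coordinates and $x+y+1$ new edges, in a prescribed pattern. By (3), it multiplies the expected count by at most
$$
(Dn)^x(sn)^y\,n^{-(x+y+1)}\le B^r/n\le2^{-4\kappa}.\tag{6}
$$
Also $r\le\log_2d\le\kappa^2$. So for $d\ge d_0$,
$$2r(2r+1)^2(\kappa+1)^2\le2^\kappa.\tag{7}$$

*Condition (a).* If (a) fails for row $i$, stop an offending walk at its first repeated vertex. This gives a path from $i$ of length less than $2r$, together with a new edge from its end to one of its earlier vertices. There are at most $4r^2$ choices for the length and the position of that vertex. By (6) and (7), condition (a) fails with probability at most $4r^22^{-4\kappa}\le1/4$.

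*Condition (b).* Suppose more than $2^\kappa$ paths of length at most $2r$ join $i$ to a vertex $i'$, and let $H$ be their union. These paths have distinct edge sets, and any two differ by an element of the binary cycle space of $H$. So this space has dimension greater than $\kappa$.

Build $H$ starting from one of the paths. At each stage, choose an edge not yet included and one of the paths that contains it. Follow this path in both directions from the edge until it first meets the current subgraph, which must happen because the subgraph contains $i$ and $i'$. Add the resulting segment. It has length at most $2r$, its edges and interior vertices are new, and it raises the dimension of the cycle space by exactly one.

Thus $\Gamma$ contains an $i$–$i'$ path with $\kappa$ such segments attached. This subgraph has at most $(2r+1)(\kappa+1)$ vertices. There are at most $d^2$ choices of $i'$. By (7), the first path and each later segment have at most $2^\kappa$ choices of length and endpoints, and (6) applies to each of them. So (b) fails with probability at most
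$$
d^2\big(2^\kappa\,2^{-4\kappa}\big)^{\kappa+1}\le d^2\,2^{-3\kappa^2}\le1/d\le1/4 .\qquad∎
$$

### A.5 Proofs from Section 3.6

**Proof of Theorem 4.** Take $L$, $M$, $\lambda$, $u_i$ and $v_i$ as in the proof of Theorem 1. Put $\Delta=\frac12\sqrt{M/T}\le1/d$ and $\varepsilon=\Delta/\lambda$. Use
$$
a_j=\frac{u_j}{\sqrt s},\quad\theta_i=-\Delta\sqrt s\,v_i\qquad\text{for sparse actions,}
$$
$$
a_j=\frac{\sqrt s\,v_j}d,\quad\theta_i=-\frac{\Delta d\,u_i}{\sqrt s}\qquad\text{for sparse parameters.}
$$
In both cases all vectors lie in the unit ball and the actions are distinct. The prediction $\langle a_j,\theta_i\rangle$ is within $\varepsilon$ of $\mu_i(a_j)=-\Delta\mathbb 1\{i=j\}$.

Let the losses be signs, and let $T_i$ count the plays of $a_i$. Write $\mathbb E_i$ for expectation under $\mu_i$, and $\mathbb E_0$ for expectation when all means are zero. A uniform sign has relative entropy $-\frac12\log(1-\Delta^2)\le\Delta^2$ with respect to a sign of mean $-\Delta$. By the chain rule and Pinsker's inequality,
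$$\mathbb E_iT_i\le\mathbb E_0T_i+T\sqrt{\Delta^2\,\mathbb E_0T_i/2}.$$
Averaged over $i$, the right-hand side is at most $T/M+T/\sqrt8\le T/2$. So some instance has regret at least $\Delta T/2$.

Since $\sqrt L\ge128C$, we have $C\sqrt{dT}\le\Delta T/64$. The guarantee therefore forces $\Lambda\ge\lambda/4\ge\lambda_\star/4$. ∎
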